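# Fixed width treelike neural networks with real labels – exact capacity via mean curvature flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic [1] bounded the number of binary labels that a *treelike committee machine* (TCM) with $n$ weights and an even number $d$ of hidden neurons can store. We remove the output sign from the same network and ask how many arbitrary *real* labels it can reproduce exactly. Counting parameters allows at most $n$. We prove that, on Gaussian inputs, this count is attained. The capacity is **exactly one label per weight** for every even $d$ and for a broad class of activations, including the quadratic, the leaky ReLU, and every nonconstant analytic function. The proof is constructive. It runs a random walk in weight space, steered by the *mean curvature flow* of the network's decision boundary, and finishes with a linearly convergent iteration. The ReLU is an exception: its capacity is below $0.988$ for $d=2$ and approaches one exponentially fast as $d$ grows.

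**Index Terms: TCM neural networks; Capacity; Real labels; Mean curvature flow.**

## 1 Introduction

The capacity of a treelike network with binary labels is sensitive to its architecture. The upper bounds of [1] change with the activation, and for quadratic and ReLU neurons they are largest at width two.

Memorization is initially defined in [1] for real labels, and only then specialized to binary ones. For real labels there is an obvious candidate for the capacity, namely the number of weights. It is far from obvious that the candidate is right. The equations are real and nonlinear, and each neuron sees only a fraction $1/d$ of the input. We show that the balanced output weights used in [1] supply a symmetry that overcomes both difficulties.

### 1.1 Treelike networks with real outputs – mathematical basics

***Architecture:*** Let $d$ be even and $n=d\delta$. An input $x\in\mathbb R^n$ is split into blocks $x^{(1)},\dots,x^{(d)}\in\mathbb R^\delta$. Hidden neuron $j$ has weights $z^{(j)}\in\mathbb R^\delta$ and receives the *field* $q_j=(x^{(j)})^Tz^{(j)}$. The network outputs $a\,h(q)$, where $a>0$ is a trainable scalar gain and

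$$
h(q)=\sum_{j=1}^d w_jf(q_j),\qquad w=(\underbrace{-1,\dots,-1}_{d/2},\underbrace{1,\dots,1}_{d/2}).\tag{1}
$$

This is the network of [1] with the output sign replaced by the gain.

***Memory capacity:*** Call $m$ inputs *fully memorizable* if every label vector $y\in\mathbb R^m$ is reproduced exactly by some choice of weights and gain. The capacity $c_{\mathbb R}(d;f)$ is the supremum of those $\alpha$ for which $m=\lfloor\alpha n\rfloor$ random inputs are fully memorizable with high probability. Here "with high probability" (w.h.p.) refers to $n\to\infty$ with $d$, $f$ and $\alpha$ fixed.

### 1.2 Technical assumptions

***Network assumptions:*** There are no biases and, as in [1], each $z^{(j)}$ is a unit vector. In particular, the neurons cannot be linearized by shrinking the weights. The activation $f$ is always locally Lipschitz.

We call $f$ *admissible* if, outside a closed countable set, it is $C^1$ with nonzero derivative. Every nonconstant analytic function is admissible, and so are $|x|$ and the leaky ReLU. The ReLU is not.

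***Data assumptions:*** The inputs are the rows of a matrix $X\in\mathbb R^{m\times n}$ of iid standard normals. The labels are arbitrary and may depend on $X$.

### 1.3 Prior work

*Binary labels:* A single perceptron has capacity $2$ [2]. For TCMs with general activations, there are replica predictions at infinite width [3, 4] and the Random Duality Theory (RDT) upper bounds of [1] at fixed width. These works concern inequality constraints.

*Real labels:* Fully connected networks are known to interpolate within a factor of about four of the parameter count for the ReLU [5], and about two for most activations that are analytic at a point [6]. Both proofs subtract two nearly identical copies of a network. In a tree, the two copies would see different inputs. Forcing their fields to agree costs $d/2$ equations per pattern, so this approach stops at $2n/d$ patterns.

*Random equations:* Subag [7] proved solvability up to the parameter count for equations given by isotropic Gaussian processes without constant and linear terms. Montanari and Subag [8, 9] developed algorithms for Gaussian systems. A nonlinear network of fixed width is not a Gaussian process in its weights, and the related sums of ridge functions are studied only numerically in [8].

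*Steering projections:* The closest work in method is that of Montanari and Zhou [10]; see also Huang, Sellke and Sun [11]. They realize laws of controlled martingales as approximate empirical laws of projections of Gaussian data. Our Lemma 4 is a statement of this type for the tree, with a direct proof. Its small steps follow Lovett and Meka [12] and Subag [13]. Sampling such steps from a resolvent-based covariance appears in Jekel, Sandhu and Shi [14]. Our final iteration uses the principle that transversality gives linear convergence [15].

*Mean curvature flow:* The representation of this flow by controlled processes is due to Buckdahn, Cardaliaguet and Quincampoix [16] and Soner and Touzi [17]; see also [18]. Inequality (5) below is a form of Huisken's monotonicity formula [19]. We know of no earlier use of the flow to determine a memory capacity.

### 1.4 Contributions

*Main results:*

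**(i)** For every even $d$ and every admissible $f$, we have $c_{\mathbb R}(d;f)=1$ (Theorem 2).

**(ii)** At every load $\alpha<1$, the outputs at unit gain cover a cube $[-\tau,\tau]^m$, with $\tau>0$ independent of $n$. The weights can be computed to any accuracy in polynomial time.

**(iii)** The ReLU falls short of the parameter count at $d=2$, and is exponentially close to it for large $d$ (Theorem 3). So for real labels, two ReLU neurons are strictly worse per weight than sufficiently many.

| Activation | Binary labels: upper bounds of [1] for $d=2$ and $d=4$ | Real labels: $c_{\mathbb R}(d;f)$ |
|---|---|---|
| linear | $2$ and $2$ | $1$ for every even $d$ |
| quadratic | $4.065$ and $3.657$ | $1$ for every even $d$ |
| any admissible | – | $1$ for every even $d$ |
| ReLU | $3.810$ and $3.066$ | $<0.988$ for $d=2$; $\ \ge 1-e^{-d/4000}$ for large $d$ |

## 2 Algebraic description of real label memorization

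We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $W_2$ for the quadratic Wasserstein distance.

Let $\mathcal Z=(S^{\delta-1})^d$ be the weight space and $X^{(j)}\in\mathbb R^{m\times\delta}$ the $j$-th block of $X$. The fields of pattern $i$ form a vector $L_iz\in\mathbb R^d$, where $(L_iz)_j=X^{(j)}_{i,:}z^{(j)}$. Stacking the $L_i$ gives a map $L:\mathbb R^n\to(\mathbb R^d)^m$ with $\|L\|=\max_j\|X^{(j)}\|$. Set

$$
F(z)=\big(h(L_1z),\dots,h(L_mz)\big).
$$

**Lemma 1** (Parameter count and a sufficient condition). *One has $c_{\mathbb R}(d;f)\le1$. If $[-\tau,\tau]^m\subset F(\mathcal Z)$ for some $\tau>0$, then the inputs are fully memorizable.*

*Proof.* The map $(a,z)\mapsto aF(z)$ is locally Lipschitz on a manifold of dimension $n-d+1$. Its image is therefore a null set when $m>n-d+1$. For the second claim, take any positive $a\ge\max_i|y_i|/\tau$. ∎

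Let $\Sigma=\{h=0\}$ be the decision boundary. Let $\Gamma$ be the group of permutation matrices $\Pi$ that preserve or exchange the two halves of $\{1,\dots,d\}$. Put $\chi(\Pi)=1$ in the first case and $\chi(\Pi)=-1$ in the second. Then $\Gamma$ is transitive on the coordinates, and

$$
h(\Pi q)=\chi(\Pi)h(q).\tag{2}
$$

A point $q$ is *regular* if $h$ is $C^1$ near $q$ and $\nabla h(q)\ne0$. Put $\theta(q)=\nabla h(q)/|\nabla h(q)|$ at regular points and $\theta(q)=d^{-1/2}(1,\dots,1)$ elsewhere. In both cases $\theta(\Pi q)=\pm\Pi\theta(q)$.

## 3 Mean curvature flow (MCF) based capacity analysis

The idea is as follows. Build $z$ from $0$ by small random steps. When $m<n$, each pattern can impose one linear condition on each step, which is enough to keep its field vector moving tangentially to a hypersurface. Tangential random motion drifts off a surface at a rate given by the mean curvature. To finish on $\Sigma$, the fields should therefore follow the MCF of $\Sigma$ in reverse time.

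All fields start at the origin, so the evolved surface must pass through the origin. The sign change in (2) guarantees this. Transitivity of $\Gamma$ guarantees that the linear conditions load all $d$ neurons equally.

> **Outline of the analysis**
>
> 1) Determine a target law on $\Sigma$.
> 2) Control the covariance of one step.
> 3) Run the walk.
> 4) Pass to exact memorization.

Throughout, $\alpha=1-\varepsilon$ with $0<\varepsilon\le1/2$. Smaller loads follow by discarding patterns. The standard norm bound for Gaussian matrices gives $\|L\|\le3\sqrt m$ outside an event of exponentially small probability.

In each block, we set aside $N'=\lceil\varepsilon\delta/2\rceil$ *reserved* coordinates for step 4. The other $N=\delta-N'$ are *working* coordinates. Let $\bar L$ and $L'$ be the working and reserved parts of $L$. Note that

$$
\alpha':=\lim\frac m{dN}=\frac{1-\varepsilon}{1-\varepsilon/2}\le1-\frac\varepsilon2 .
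$$

### 1) Determining the target law

For $b\in\mathbb R^d$, define $A(b)=I-\dfrac{bb^T}{1+|b|^2}$. Then

$$
0\prec A(b)\preceq I,\qquad \operatorname{tr}A(b)\ge d-1,\qquad b^TA(b)b=\frac{|b|^2}{1+|b|^2}\le1.\tag{3}
$$

Up to a rescaling of time, the graph of a function $u$ moves by mean curvature when

$$
\partial_tu=\tfrac12\operatorname{tr}\big(A(\nabla u)\nabla^2u\big),\qquad u(0,\cdot)=u_0.\tag{4}
$$

We use the following classical fact (see [20, Section 4] and [21]). For smooth, compactly supported $u_0$, equation (4) has a unique smooth solution on $[0,1]\times\mathbb R^d$ that is bounded together with each of its derivatives.

Fix an integer $\ell\ge1$. Convolve $h$ with a radial mollifier, narrow enough that the error is at most $1/(2\ell)$ on $\{|q|\le\ell\}$. Multiply the result by $2\ell^2$ and by a smooth radial cutoff equal to one on that ball. This gives a function $u_0$ that satisfies (2), with

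$$
|u_0(q)|\ge\ell\quad\text{whenever } |q|\le\ell\text{ and }|h(q)|\ge1/\ell .
$$

Equation (4) is invariant under orthogonal maps and under $u\mapsto-u$. By uniqueness, $u(t,\Pi q)=\chi(\Pi)u(t,q)$. In particular, $u(t,0)=0$ for all $t$.

Let $W$ be a standard Brownian motion in $\mathbb R^d$, and let $Q$ solve

$$
dQ_t=A\big(\nabla u(1-t,Q_t)\big)^{1/2}dW_t,\qquad Q_0=0 .
$$

The coefficient is bounded and Lipschitz in $(t,q)$, and the law of $Q_t$ is $\Gamma$-invariant. Itô's formula and (3) give three estimates.

First, $u(1-t,Q_t)$ is a martingale that starts at $0$ and has quadratic variation at most $t$. Hence $\mathbb Eu_0(Q_1)^2\le1$, and

$$
\mathbb P\big(|Q_1|\le\ell,\ |h(Q_1)|\ge1/\ell\big)\le\ell^{-2}.
$$

Second, $\mathbb E|Q_t|^2\le td$, and the drift of $|Q_t|^4$ is at most $(2d+4)|Q_t|^2$. Hence $\mathbb E|Q_1|^4\le d(d+2)\le2d^2$.

Third, put $\Psi_s(x)=(2\pi s)^{-(d-1)/2}e^{-|x|^2/(2s)}$. Fix $x$ and $s>0$, and write $s'=1+s-t$ and $v=Q_t-x$. The drift of $\Psi_{s'}(v)$ is

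$$
\Psi_{s'}(v)\left(\frac{d-1-\operatorname{tr}A}{2s'}-\frac{v^T(I-A)v}{2s'^2}\right)\le0 .
$$

Hence $\mathbb E\Psi_s(Q_1-x)\le\Psi_{1+s}(x)$.

Letting $\ell\to\infty$ produces the target law.

**Lemma 2** (Target law). *There is a $\Gamma$-invariant probability measure $\nu$ on $\Sigma$ with $\int|q|^4d\nu\le2d^2$ and*

$$
\int\Psi_s(q-x)\,\nu(dq)\le\Psi_{1+s}(x)\qquad\text{for all }x\in\mathbb R^d,\ s>0.\tag{5}
$$

*Moreover, $\nu$ can be approximated arbitrarily well in $W_2$ by the final law of a chain*

$$
Q^0=0,\qquad Q^{k+1}=Q^k+T^{-1/2}A\big(B_k(Q^k)\big)^{1/2}g^k,\qquad 0\le k<T.\tag{6}
$$

*Here the $g^k$ are iid $N(0,I_d)$, and the $B_k$ are bounded continuous vector fields with $B_k(\Pi q)=\chi(\Pi)\Pi B_k(q)$.*

*Proof.* By the fourth moment bound, the laws of $Q_1$ converge in $W_2$ along a subsequence of $\ell$. Let $\nu$ be the limit. The first estimate shows that $\nu$ gives zero mass to every bounded open set on which $|h|$ is bounded away from zero. Thus $\nu(\Sigma)=1$. The invariance and the other two estimates pass to the limit.

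For fixed $\ell$, the chain (6) with $B_k=\nabla u(1-k/T,\cdot)$ is the Euler scheme for $Q$. It converges in $L^2$ as $T\to\infty$, because the coefficient is Lipschitz. ∎

Taking $s=r^2$ in (5) shows that every ball of radius $r$ has $\nu$-mass at most $e^{1/2}r^{d-1}$. Therefore

$$
\nu\text{ vanishes on sets of zero }(d-1)\text{-dimensional Hausdorff measure.}\tag{7}
$$

### 2) Controlling the covariance of one step

Fix $\beta>0$ and $\kappa\in(0,1]$. For $b=(b_1,\dots,b_m)\in(\mathbb R^d)^m$, define on the working coordinates

$$
R=\Big(\kappa I+\frac1N\sum_{i=1}^m\bar L_i^Tb_ib_i^T\bar L_i\Big)^{-1},\qquad
t_j=\frac1N\operatorname{tr}R_{jj},\qquad S_i=\frac1N\bar L_iR\bar L_i^T .
$$

Here $R_{jj}$ is the $j$-th diagonal $N\times N$ block. A Gaussian step with covariance $R/N$ moves the fields of pattern $i$ with covariance $S_i$. We measure how evenly $b$ loads the neurons by

$$
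\Delta(b)=\max_j\Big|\frac1N\sum_{i=1}^m\frac{b_{ij}^2}{1+|b_i|^2}-(1-\kappa)\Big| .
$$

**Lemma 3** (Uniform covariance estimate). *There is $C=C(d,\beta,\kappa)$ such that, w.h.p., every $b$ with $\max_i|b_i|\le\beta$ satisfies*

$$
Y(b):=\max_j|t_j-1|+\frac1m\sum_{i=1}^m\|S_i-A(b_i)\|\le\frac{2\Delta(b)}\kappa+CN^{-1/4}.
$$

The uniformity allows $b$ to depend on the data.

*Proof.* ***(i) Expectation for a fixed $b$.*** Put $v_i=\bar L_i^Tb_i$, and let $R^{(i)}$ be $R$ with the $i$-th summand omitted. Set

$$
M_i=\frac1N\bar L_iR^{(i)}\bar L_i^T,\qquad D=\operatorname{diag}(\mathbb Et_1,\dots,\mathbb Et_d).
$$

The difference $R^{(i)}-R$ has rank at most one and norm at most $1/\kappa$. Removing one pattern thus changes $t_j$ by at most $1/(\kappa N)$, and the Efron–Stein inequality gives $\operatorname{Var}t_j\le C/N$.

Given $R^{(i)}$, the entry $(M_i)_{jk}$ has mean $\mathbf 1_{j=k}\operatorname{tr}R^{(i)}_{jj}/N$ and variance at most $2/(\kappa^2N)$. Consequently,

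$$
\mathbb E\|M_i-D\|^2\le C/N.\tag{8}
$$

The Sherman–Morrison formula gives

$$
I=\kappa R+\frac1N\sum_i\frac{R^{(i)}v_iv_i^T}{1+b_i^TM_ib_i},\qquad
S_i=M_i-\frac{M_ib_ib_i^TM_i}{1+b_i^TM_ib_i}.\tag{9}
$$

The variable $N^{-1}\operatorname{tr}(R^{(i)}v_iv_i^T)_{jj}$ has mean $b_{ij}^2D_{jj}+O(1/N)$ and bounded second moment. Take the expected normalized trace of the $j$-th block in the first identity of (9). By (8) and Cauchy–Schwarz,

$$
1=\kappa D_{jj}+\frac1N\sum_i\frac{b_{ij}^2D_{jj}}{1+b_i^TDb_i}+O(N^{-1/2}).
$$

Suppose $D_{jj}$ is the largest diagonal entry and $D_{jj}\ge1$. Then $D_{jj}/(1+b_i^TDb_i)\ge1/(1+|b_i|^2)$, so

$$
1\ge\kappa D_{jj}+1-\kappa-\Delta-CN^{-1/2}.
$$

If $D_{jj}$ is the smallest diagonal entry and $D_{jj}\le1$, the same comparison in the other direction gives $1\le\kappa D_{jj}+1-\kappa+\Delta+CN^{-1/2}$. Together these yield $\|D-I\|\le\Delta/\kappa+CN^{-1/2}$.

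The second identity of (9) can be written as

$$
x^TS_ix=\min_{s\in\mathbb R}\big[(x-sb_i)^TM_i(x-sb_i)+s^2\big].
$$

With $I$ in place of $M_i$, the minimum is $x^TA(b_i)x$. Hence $S_i$ lies between $(1-\|M_i-I\|)A(b_i)$ and $(1+\|M_i-I\|)A(b_i)$, and so $\|S_i-A(b_i)\|\le\|M_i-I\|$. We conclude that

$$
\mathbb EY(b)\le2\Delta(b)/\kappa+CN^{-1/2}.
$$

***(ii) Uniformity in $b$.*** Let $\Omega=\{\|\bar L\|\le3\sqrt m\}$. On $\Omega$, the resolvent identity shows that $R$ and $\bar LR\bar L^T/N$ are $CN^{-1/2}$-Lipschitz functions of $X$, with the Frobenius norm on both sides. The $S_i$ are the diagonal blocks of the latter matrix. By Cauchy–Schwarz, $Y(b)$ is therefore $C/N$-Lipschitz on $\Omega$. It is also bounded by $C$ there.

Extend $Y(b)$ from $\Omega$ to all $X$ with the same two bounds, and apply Gaussian concentration. Since $\Omega^c$ has exponentially small probability,

$$
\mathbb P\Big(\Omega\cap\big\{Y(b)>2\Delta(b)/\kappa+CN^{-1/4}\big\}\Big)\le e^{-cN^{3/2}}.
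$$

On $\Omega$, both $Y$ and $\Delta$ are $C$-Lipschitz in $b$ for the metric $\max_i|b_i-\tilde b_i|$. This metric has an $N^{-1/4}$-net of size $e^{CN\log N}$. A union bound over the net completes the proof. ∎

### 3) Running the walk

Write $\hat\mu(z)$ for the empirical law of $L_1z,\dots,L_mz$.

**Lemma 4** (Reaching the target law). *For every $\zeta>0$, there is a randomized procedure that reads only the working columns of $X$ and returns $z_*\in\mathcal Z$, zero on the reserved coordinates, with $W_2(\hat\mu(z_*),\nu)\le\zeta$ w.h.p. Its number of steps does not depend on $n$.*

*Proof.* Choose a chain (6) whose laws $\mu_0,\dots,\mu_T$ satisfy $W_2(\mu_T,\nu)\le\zeta/2$. Put

$$
\kappa_k=1-\alpha'\int\frac{|B_k|^2}{1+|B_k|^2}\,d\mu_k\ \ge\ \frac\varepsilon2 .
$$

Start from $z^0=0$. Given $z^k$, form $R$ with $\kappa=\kappa_k$ and $b_i=B_k(\bar L_iz^k)$. Then set

$$
z^{k+1}=z^k+(TN)^{-1/2}R^{1/2}g,
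$$

where $g$ is a fresh standard Gaussian vector. We prove by induction that, in probability,

$$
W_2(\hat\mu(z^k),\mu_k)\to0\qquad\text{and}\qquad|(z^k)^{(j)}|^2\to k/T\quad\text{for every }j.
$$

The claim is clear for $k=0$. Assume it for $k$. The law $\mu_k$ is $\Gamma$-invariant and $\Gamma$ is transitive, so $\int(B_k)_j^2/(1+|B_k|^2)\,d\mu_k$ does not depend on $j$. Thus $\Delta(b)\to0$, and Lemma 3 gives $Y(b)\to0$.

Condition on the data and the past, and let $\varphi$ be bounded and Lipschitz. The three quantities

$$
\int\varphi\,d\hat\mu(z^{k+1}),\qquad m^{-1/2}|\bar Lz^{k+1}|,\qquad|(z^{k+1})^{(j)}|
$$

are $O(N^{-1/2})$-Lipschitz in $g$. Their conditional variances therefore tend to zero.

The increment of the fields of pattern $i$ is $N(0,S_i/T)$. Since $\|S^{1/2}-A^{1/2}\|\le\|S-A\|^{1/2}$, replacing each $S_i$ by $A(b_i)$ changes the conditional mean of the first quantity by $o(1)$. The transition kernel of (6) preserves bounded continuous functions, so this mean tends to $\int\varphi\,d\mu_{k+1}$.

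The conditional second moments of the other two quantities are

$$
\frac{|\bar Lz^k|^2}m+\frac1{Tm}\sum_i\operatorname{tr}S_i\to\int|q|^2d\mu_{k+1},\qquad
|(z^k)^{(j)}|^2+\frac{t_j}T\to\frac{k+1}T .
$$

Weak convergence together with convergence of second moments gives convergence in $W_2$. This closes the induction.

Finally, obtain $z_*$ by normalizing each block of $z^T$. This moves $\hat\mu$ by at most $3|z_*-z^T|=o(1)$ in $W_2$. ∎

### 4) Passing to exact memorization

Define

$$
\psi_\tau(q)=\sup_{|y|\le\tau}\operatorname{dist}\big(q,\{h=y\}\big).
$$

This function is $1$-Lipschitz whenever it is finite. We keep the constants in the next theorem explicit because the ReLU analysis needs them.

**Theorem 1** (Criterion for exact memorization). *Put $\omega=(\varepsilon/d)^{18}$. Suppose that $\tau>0$, $r\in(0,1]$ and a Borel set $K\subset\mathbb R^d$ satisfy the following conditions.*

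*(a) $\nu(K)\ge1-\omega$.*

*(b) For each $q\in K$, the closed ball of radius $3r$ about $q$ consists of regular points, and any two values of $\theta$ on it differ by at most $\omega$.*

*(c) $\int\psi_\tau^2\,d\nu\le\omega^8r^2$.*

*Then $[-\tau,\tau]^m\subset F(\mathcal Z)$ w.h.p.*

*Proof.* Put $\sigma=\varepsilon/d\le1/4$ and $\eta=\sigma^6$. Take $z_*$ from Lemma 4 with $\zeta=\omega^4r$, and write $\theta_i=\theta(L_iz_*)$.

In an optimal coupling $(\hat q,q)$ of $\hat\mu(z_*)$ and $\nu$, the event $\{q\in K,\ |\hat q-q|\le r\}$ has probability at least $1-2\omega$. Also, $\int\theta(q)_j^2\,d\nu=1/d$ by symmetry. Using (b), we obtain

$$
\begin{gathered}
\text{all but }2\omega m\text{ of the }L_iz_*\text{ lie within }r\text{ of a point of }K,\\
\max_j\Big|\frac1m\sum_i\theta_{ij}^2-\frac1d\Big|\le4\omega .
\end{gathered}\tag{10}
$$

Let $P_z$ be the orthogonal projection onto the tangent space of $\mathcal Z$ at $z$, and let $P_*=P_{z_*}$. For a set $\mathcal I$ of at most $\eta m$ patterns, put

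$$
\mathcal W_{\mathcal I}=\{\xi\in(\mathbb R^d)^m:\ \xi_i\in\mathbb R\theta_i\text{ for all }i\notin\mathcal I\}.
$$

Parts (i) and (ii) show that $P_*L^T$ is bounded below on all these spaces. Part (iii) then solves the equations.

***(i) The working columns control most directions.*** Apply Lemma 3 with $b_i=\beta\theta_i$, where

$$
1+\beta^2=4/\eta,\qquad\kappa=1-\alpha'(1-\eta/4)\ge\varepsilon/2 .
$$

By (10), $\Delta(b)\le4d\omega+o(1)$. Hence $\beta^2Y(b)\le64\sigma^{11}+o(1)\le\eta/4$.

Let $s_1,\dots,s_m$ be the singular values of the matrix with rows $\theta_i^T\bar L_i$. By (3),

$$
\frac1m\sum_{l=1}^m\frac{\beta^2s_l^2}{\kappa N+\beta^2s_l^2}=\frac1m\sum_ib_i^TS_ib_i\ge1-\frac\eta2 .
$$

So all but $\eta m$ of them satisfy $s_l^2\ge\kappa N/\beta^2\ge\sigma^7m/8\ge\sigma^{10}m$.

The $s_l$ are also the singular values of $\bar L^T$ restricted to $\mathcal W_\emptyset$. The projection $P_*$ removes $d$ directions, and $\mathcal W_\emptyset$ has codimension at most $(d-1)\eta m$ in $\mathcal W_{\mathcal I}$. Let $\mathcal E_{\mathcal I}$ be the span of the right singular vectors of $P_*\bar L^T|_{\mathcal W_{\mathcal I}}$ with singular values below $\sigma^5\sqrt m$. The min–max principle gives

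$$
\dim\mathcal E_{\mathcal I}\le d\eta m+d .
$$

***(ii) The reserved columns control the rest.*** The spaces $\mathcal E_{\mathcal I}$ are independent of $L'$. For a fixed unit vector $\xi$, the quantity $|L'^T\xi|^2$ is a convex combination of $d$ chi-square variables, each with $N'\ge\sigma m/2$ degrees of freedom. By the Chernoff bound, it is at least $N'/4\ge4\sigma^4m$, except with probability at most $de^{-\sigma m/8}$.

There are at most $(e/\eta)^{\eta m}\le\sigma^{-7\eta m}$ sets $\mathcal I$. The unit sphere of each $\mathcal E_{\mathcal I}$ has a $(\sigma^2/3)$-net of size at most $\sigma^{-4(d\eta m+d)}$. Since $d\le1/(2\sigma)$, the logarithm of the total number of net points is at most

$$
(7+4d)\sigma^6m\log(1/\sigma)+O(1)\le\sigma m/16+O(1).
$$

A union bound and $\|L'\|\le3\sqrt m$ show that, w.h.p., $|L'^Te|\ge\sigma^2\sqrt m\,|e|$ for all $\mathcal I$ and all $e\in\mathcal E_{\mathcal I}$.

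Decompose $\xi\in\mathcal W_{\mathcal I}$ as $e+e'$, with $e\in\mathcal E_{\mathcal I}$ and $e'\perp\mathcal E_{\mathcal I}$. Put $t=|P_*L^T\xi|/\sqrt m$. Because $z_*$ vanishes on the reserved coordinates,

$$
mt^2=|P_*\bar L^T\xi|^2+|L'^T\xi|^2 .
$$

The first term gives $\sigma^5|e'|\le t$. The second gives $\sigma^2|e|\le t+3|e'|$. Therefore $|\xi|\le5\sigma^{-7}t$, and in particular

$$
|P_*L^T\xi|\ge12\,\omega\sqrt m\,|\xi|\qquad\text{for all }\mathcal I\text{ and all }\xi\in\mathcal W_{\mathcal I}.\tag{11}
$$

***(iii) Solving the equations.*** The rest of the argument is deterministic, so it applies to all $y\in[-\tau,\tau]^m$ at once.

For $z\in\mathcal Z$, let $p_i$ be a point of $\{h=y_i\}$ nearest to $L_iz$. Put $\xi_i=L_iz-p_i$ and $\rho(z)=|\xi|$. Condition (c) and the choice of $\zeta$ give $\rho(z_*)\le2\omega^4r\sqrt m$.

Consider any $z\in\mathcal Z$ with

$$
|z-z_*|\le\omega r/3,\qquad\rho(z)\le2\omega^4r\sqrt m.\tag{12}
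$$

At most $\omega^2m$ patterns have $|L_i(z-z_*)|>r$, and at most $\omega^2m$ have $|\xi_i|>r$. Let $\mathcal I$ consist of these patterns and the exceptions in (10). Its size is at most $4\omega m\le\eta m$.

For $i\notin\mathcal I$, the points $p_i$ and $L_iz_*$ lie in one ball of the kind described in (b). Thus $p_i$ is regular, $\xi_i$ is parallel to $\theta(p_i)$, and $|\theta(p_i)-\theta_i|\le\omega$. Replacing $\theta(p_i)$ by $\theta_i$ turns $\xi$ into a vector of $\mathcal W_{\mathcal I}$ with the same norm, at distance at most $\omega|\xi|$. Also, $\|P_z-P_*\|\le2|z-z_*|\le\omega$. So (11) and $\|L\|\le3\sqrt m$ imply

$$
|P_zL^T\xi|\ge6\,\omega\sqrt m\,\rho(z).
$$

Take the step $v=-P_zL^T\xi/(9m)$. Then $|v|\le\rho(z)/(3\sqrt m)$, and

$$
|\xi+Lv|^2\le\rho(z)^2-\frac{|P_zL^T\xi|^2}{9m}\le(1-4\omega^2)\rho(z)^2 .
$$

Let $z^+$ be $z+v$ with each block normalized. Since $v$ is tangent, $|z^+-z-v|\le|v|^2/2$ and $|z^+-z|\le|v|$. Using the same points $p_i$ as competitors at $z^+$, we get

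$$
\rho(z^+)\le(1-2\omega^2)\rho(z)+\frac{\rho(z)^2}{6\sqrt m}\le(1-\omega^2)\rho(z).
$$

Iterate from $z_*$. The step lengths sum to at most $2\omega^2r/3\le\omega r/3$, so (12) holds at every iterate by induction. The iterates converge to a point $z\in\mathcal Z$ with $\rho(z)=0$, that is, $F(z)=y$. ∎

## 4 Specialization to different activations

### 4.1 Admissible activations – linear, quadratic, and beyond

Let $f$ be admissible, with exceptional set $E$. Each level set of $f$ is countable, because its points outside $E$ are isolated.

A point that is not regular has $q_j\in E$ for some $j$. For fixed $j$ and $e\in E$, the set $\Sigma\cap\{q_j=e\}$ meets every line parallel to another coordinate axis in a countable set. By Fubini's theorem, it is null in the hyperplane $\{q_j=e\}$. It follows from (7) that $\nu$-almost every point is regular.

Choose a compact set $K$ of regular points with $\nu(K)\ge1-\omega$. The regular points form an open set on which $\theta$ is continuous, so (b) holds for small $r$.

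At a regular point $q\in\Sigma$, the function $h$ takes both signs arbitrarily close to $q$. Hence $\psi_\tau(q)\downarrow0$ as $\tau\downarrow0$. Fixing one such point $q_0$, we have $\psi_\tau(q)\le\psi_\tau(q_0)+|q-q_0|$. Dominated convergence then gives (c) for small $\tau$. We arrive at the main result.

**Theorem 2** (Exact memory capacity; admissible activations). *Let $d$ be even and $f$ admissible. For every $\alpha<1$, there is $\tau=\tau(f,d,\alpha)>0$ such that $[-\tau,\tau]^m\subset F(\mathcal Z)$ w.h.p. Consequently,*

$$
\boxed{\,c_{\mathbb R}(d;f)=1\,}
$$

*Proof.* The hypotheses of Theorem 1 were verified above. Lemma 1 gives the capacity. ∎

*Computation.* Count Gaussian samples, evaluations of the fixed fields $B_k$, and nearest points on level sets of $h$ in $\mathbb R^d$ as unit operations. The walk then costs $O(n^3)$ operations and does not use the labels. For each label vector, a further $O(n^2\log(1/\gamma))$ operations give weights within distance $\gamma$ of an exact solution.

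*Quadratic activation.* For $f(x)=x^2$, the gain can be absorbed into the weights. Thus, w.h.p., the system of $\lfloor(1-\varepsilon)n\rfloor$ quadratic equations $F(z)=y$ has a real solution $z\in\mathbb R^n$ for every $y$.

This conclusion is false for merely generic inputs when $d\ge4$. Take $m=2\delta=2n/d$. For $i\le\delta$, let pattern $i$ equal the basis vector $e_i$ on every block with $w_j=1$ and vanish elsewhere. Define pattern $\delta+i$ in the same way using the blocks with $w_j=-1$. On $\mathcal Z$,

$$
\sum_{i\le\delta}F_i(z)-\sum_{i>\delta}F_i(z)=d .
$$

The left side stays positive for an open set of data matrices, and none of these is fully memorizable. So Theorem 2 cannot follow from an argument valid for almost all inputs, such as the rank argument of [6].

### 4.2 ReLU activation – $f(x)=\max(x,0)$

Here $h$ vanishes on the whole orthant $O=(-\infty,0]^d$. A pattern whose fields end inside $O$ does not respond to small changes of the weights.

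#### 4.2.1 $d=2$

Suppose the inputs are fully memorizable, and use the labels $(1,s,\dots,s)$ with $s\downarrow0$. Since $F$ is bounded on $\mathcal Z$, the values $h(L_iz)=s\,h(L_1z)$ for $i\ge2$ are positive and tend to zero. By compactness, some $z\in\mathcal Z$ has

$$
L_iz\in\mathcal A:=\{q\in\mathbb R^2:\ q_2=\max(q_1,0)\}\qquad\text{for all }i\ge2.\tag{13}
$$

We apply the plain RDT argument of [1] to the set $\mathcal A$. It rests on Gordon's inequality [22], which we use in the following form. Let $U_{p,\Lambda}$ and $V_{p,\Lambda}$ be centered Gaussian processes such that $\mathbb EU_{p,\Lambda}U_{p',\Lambda'}\ge\mathbb EV_{p,\Lambda}V_{p',\Lambda'}$, with equality when $p=p'$. Then, for any deterministic $c_{p,\Lambda}$, the variable $\inf_p\max_\Lambda(U+c)$ stochastically dominates $\inf_p\max_\Lambda(V+c)$.

Drop the first pattern. Take $p=(z,Q)\in\mathcal Z\times\mathcal A^{m-1}$, and let $\Lambda\in\mathbb R^{(m-1)\times2}$ have columns $\Lambda_j$ and $\|\Lambda\|_F=1$. Set $c=-\operatorname{tr}(\Lambda^TQ)$. With independent standard Gaussian $g\in\mathbb R^2$, $G\in\mathbb R^{(m-1)\times2}$ and $H\in\mathbb R^{\delta\times2}$, put

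$$
U=\sum_j\big(\Lambda_j^TX^{(j)}z^{(j)}+|\Lambda_j|g_j\big),\qquad
V=\sum_j\big(\Lambda_j^TG_j+|\Lambda_j|H_j^Tz^{(j)}\big).
$$

The difference of the covariances is

$$
\sum_j\big(|\Lambda_j||\Lambda_j'|-\Lambda_j^T\Lambda_j'\big)\big(1-(z^{(j)})^Tz'^{(j)}\big),
$$

which is nonnegative and vanishes for $z=z'$.

If (13) is feasible, the min–max value for $U$ is at most $|g|$. Choosing $\Lambda$ proportional to $G-Q$ shows that the value for $V$ is at least

$$
\min_Q\|G-Q\|_F-\|H\|_F=\sqrt n\Big(\sqrt{\alpha\,\mathbb E\operatorname{dist}(g,\mathcal A)^2}-1+o(1)\Big).
$$

So (13) is infeasible w.h.p. once $\alpha\,\mathbb E\operatorname{dist}(g,\mathcal A)^2>1$.

The set $\mathcal A$ consists of two rays at angle $3\pi/4$. In polar coordinates,

$$
\mathbb E\operatorname{dist}(g,\mathcal A)^2=\frac1\pi\Big(2\int_0^{3\pi/8}\sin^2\phi\,d\phi+2\int_0^{\pi/2}\sin^2\phi\,d\phi+\frac\pi4\Big)=\frac98-\frac{\sqrt2}{4\pi}>1.\tag{14}
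$$

#### 4.2.2 Large $d$

We first bound the mass of the orthant. Take $s=1$ in (5) and integrate over $x\in(-\infty,1]^d$. With $\Phi$ the standard normal distribution function, this gives

$$
\nu(O)\le\sqrt2\left(\frac{\Phi(1/\sqrt2)}{\Phi(1)}\right)^d\le\sqrt2\,(0.91)^d.\tag{15}
$$

Next we bound the mass near the kinks. Integrate (5) over a relatively open subset of a hyperplane and let $s\downarrow0$. Fatou's lemma and outer regularity show that, on any hyperplane, $\nu$ is at most $\Psi_1$ times surface measure.

A point of $\Sigma\setminus O$ has at least two positive coordinates. Given $j$, it therefore lies on one of the graphs

$$
q_l=-w_l\sum_{k\ne l}w_k\max(q_k,0),\qquad l\ne j .
$$

Each graph has finitely many flat pieces and area element at most $\sqrt d$. On it, $\Psi_1$ is at most the standard Gaussian density of the other $d-1$ coordinates. Its part with $|q_j|\le s$ thus has $\nu$-mass at most $\sqrt d\,s$. Summing over $j$ and $l$,

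$$
\nu\big\{q\notin O:\ \min_j|q_j|\le s\big\}\le d^3s.\tag{16}
$$

**Theorem 3** (Memory capacity bounds; ReLU activation). *One has*

$$
\boxed{\,c_{\mathbb R}(2;\mathrm{relu})\le\frac{8\pi}{9\pi-2\sqrt2}<0.988\,}
$$

*and, for all sufficiently large even $d$,*

$$
\boxed{\,1-e^{-d/4000}\le c_{\mathbb R}(d;\mathrm{relu})\le1\,}
$$

*Proof.* The first bound is the reciprocal of (14), and the bound by one is Lemma 1.

For the lower bound, apply Theorem 1 with

$$
\varepsilon=e^{-d/4000},\qquad r=\frac\omega{8d^3},\qquad K=\big\{q\in\Sigma\setminus O:\ \min_j|q_j|>4r\big\}.
$$

On each ball in (b), $h$ is linear and nonconstant, so (b) holds. By (15) and (16), $\nu(K)\ge1-\omega/2-\sqrt2(0.91)^d$. This gives (a) for large $d$.

For (c), note that $\psi_\tau(q)\le|q|+\tau$, since $h$ takes every value of $[-\tau,\tau]$ within distance $\tau$ of the origin. By (16), $\nu$-almost every point outside $O$ is regular. Dominated convergence, Cauchy–Schwarz and (15) give

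$$
\lim_{\tau\downarrow0}\int\psi_\tau^2\,d\nu\le\int_O|q|^2d\nu\le\sqrt{2d^2\nu(O)}\le2d\,e^{-0.047d}.
$$

On the other hand, $\omega^8r^2=e^{-0.045d}/(64d^{186})$, which is larger for large $d$. So (c) holds for small $\tau$. ∎

## 5 Conclusion

We determined how many real labels the fixed width treelike networks of [1] can memorize. For admissible activations the answer is one per weight, whatever the width, and every smaller load is reached by an efficient procedure. The reason is geometric. Exchanging the positive and negative neurons swaps the two sides of the decision boundary and fixes the origin, so the boundary passes through the origin throughout its mean curvature flow.

Several questions remain. We have not found the exact ReLU capacity at any fixed width, and the rate in Theorem 3 is not optimized. The proof also leaves open how small $n-m$ can be, and what happens when the width grows with $n$.
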